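# Dimension-Uniform Bias and Sharp Extrapolation Thresholds in Nonlinear Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation in the step size removes bias terms from constant-step stochastic approximation, but in fixed dimension a well-tuned plain average already converges at the parametric rate. This paper determines what extrapolation achieves when the dimension grows with the length of the run. We consider nonlinear two-timescale recursions in dimension $d$, with fast step $\eta$, step-size ratio $\rho$, and a Markov input of mixing time $\tau$. Under monotonicity, smoothness, and directional moment assumptions, the bias of a smooth functional has an expansion to every order in $\eta d\tau$, with constants independent of $d$, $\tau$, and $\rho$. Given $N$ observations, put $n=N/\tau$. An $m$-level Richardson–Romberg estimator is asymptotically linear, with the classical influence function, whenever $d/\rho\le n^\kappa$ and $\kappa<1-1/(2m)$. An explicit example shows that this exponent is sharp for every $m$. At a fixed ratio, one pass over a single trajectory with $O(d)$ memory therefore gives confidence intervals in dimension $n^{1-\delta}$, for any $\delta>0$. We verify the assumptions for temporal-difference learning with gradient correction.

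## 1 Introduction

Two-timescale stochastic approximation (SA) updates a fast variable with step $\eta$ and a slow variable with step $\varepsilon=\rho\eta$. When the steps are constant, time averages settle at a point displaced from the equilibrium of the averaged dynamics. Madhusudanarao and Singh [1] computed the first term of this *stationary bias*, uniformly in small $\rho$, and used it to design Richardson–Romberg extrapolation. They also observed that cancelling more terms need not help at a fixed update budget. We ask when it does help, and by how much.

The answer depends on the dimension $d$. Suppose for now that the ratio and the mixing time are fixed. The curvature term in [1] is a trace against the stationary covariance, so the bias of a single coordinate can be of order $\eta d$. A run of length $N$ forgets its initial state only if $\eta N\gg1$. The bias can therefore exceed $d/N$, and it then dominates the sampling error $N^{-1/2}$ once $d\gg\sqrt N$.

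The difficulty is that an expansion proved in fixed dimension says nothing in this regime. A typical update has norm $\sqrt d$, its derivative of order $j$ has norm $d^{(j+1)/2}$, and the iterate is correlated with the next observation. Estimates based on these norms lose further powers of $d$ at every order. We instead use a class of observables defined by directional moments at the spatial scale $d^{-1/2}$. This class is preserved by the Poisson equations of both the input chain and the averaged flow.

Let $\tau$ be the mixing time and put $\gamma=\eta d\tau$. For every $m$, the long-run mean of a smooth functional $f$ is
$$
f(z^\star)+\gamma b_1(\rho)+\dots+\gamma^{m-1}b_{m-1}(\rho)+O(\gamma^m),
$$
where the coefficients and the remainder constant are bounded independently of $d$, $\tau$, and $\rho$ (Theorem 1).

We then combine $m$ runs driven by the same observations. With $n=N/\tau$, the error is, to first order, the same empirical average that appears in fixed dimension, provided that
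$$
\frac d\rho\le n^{\kappa},\qquad \kappa<1-\frac1{2m}
$$
(Theorem 2 and Corollary 1). The exponent cannot be increased (Theorem 3). Plain averaging reaches $n^{1/2}$, two levels reach $n^{3/4}$, and three levels reach $n^{5/6}$. Above the threshold, one more level improves the worst-case error by a power of $n$ and increases the cost by only a constant factor.

**Related work.** Bias expansions and extrapolation are developed for stochastic gradient descent in [2, 3, 4], for linear Markovian recursions in [5, 6], and for nonlinear Markovian recursions in [7]. The two-timescale case is treated in [8] for linear updates and in [1, 9] for nonlinear ones. The closest of these is [1], which obtains one term with an $O(\eta^{3/2})$ remainder for a fixed dimension and a fixed input kernel. It assumes stationary localization and, for finite runs, a coupling bound. We assume neither, but we require more smoothness and the global monotonicity conditions used in [9].

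Dimension-explicit results for linear recursions include the Euclidean error bounds of [10] and the Gaussian approximations for temporal-difference learning in [11, 12]. For batch estimators with independent data, the barrier at $d=\sqrt N$ goes back to Portnoy [13]. Lin, Su, Mou, Ding, and Wainwright [14] show that the jackknife reaches $d=N^{2/3}$, up to logarithms, for general smooth estimating equations. Higher-order corrections reach nearly linear dimension for functionals of means and covariances [15, 16, 17]. Our thresholds parallel the smoothness thresholds in [15, 16]. We know of no earlier result that reaches nearly linear dimension for general nonlinear SA or for nonlinear estimating equations along a Markov trajectory.

Several tools are borrowed. Expansion by repeated solution of Kolmogorov or Poisson equations comes from [18, 19]. Conditioning on a lagged iterate is used as in [20], and the tangent coordinates are those of [1]. The envelope in Section 3.3 is a Peetre maximal function [21]. Smoothly tapered time averages are studied in [22].

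**Notation.** We write $|\cdot|$ for Euclidean and induced multilinear norms, and $\langle z\rangle=1+|z|$. The $L^p$ norm of a random vector is $\|\cdot\|_p$, and $\|\cdot\|_{\mu,p}$ is the norm of $L^p(\mu)$. The symbol $D^j$ denotes differentiation in $z$.

## 2 Model and Assumptions

### 2.1 Recursion

Let $z=(x,\theta)\in\mathbb R^{d_x}\times\mathbb R^{d_\theta}$, $d=d_x+d_\theta\ge2$, and $G=(H,F)$. The recursion is
$$
z_{k+1}=z_k+\eta D_\rho G(Y_k,z_k),\qquad D_\rho=\operatorname{diag}(I_{d_x},\rho I_{d_\theta}),\qquad \varepsilon=\rho\eta. \tag{1}
$$
The input $(Y_k)$ is an exogenous Markov chain on a standard Borel space, with kernel $P$ and invariant law $\mu$. We take $Y_0\sim\mu$ and ignore $\mu$-null sets of inputs. A bar denotes the $\mu$-average at fixed $z$.

### 2.2 Standing Assumptions

**Assumption 1 (Mixing).** For some integer $\tau\ge1$ and all $y$ and $k$,
$$\|P^k(y,\cdot)-\mu\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}.$$

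**Assumption 2 (Stability).** For some $a>0$ and all $z,v$, we have $\langle v,D_x\bar H(z)v\rangle\le-a|v|^2$. Let $\lambda(\theta)$ be the unique zero of $\bar H(\cdot,\theta)$, and put $g(\theta)=\bar F(\lambda(\theta),\theta)$. For some $\theta^\star$ and all $\theta$,
$$\langle\theta-\theta^\star,g(\theta)\rangle\le-a|\theta-\theta^\star|^2.$$

Thus $z^\star=(\lambda(\theta^\star),\theta^\star)$ is the zero of $\bar G$. Write $J=D\bar G(z^\star)$. This matrix is invertible, because its fast block and the Schur complement $S=Dg(\theta^\star)$ both have symmetric part at most $-aI$.

**Assumption 3 (Update regularity).** Each $G(y,\cdot)$ is smooth, and
$$|G(y,z^\star)|+\sup_z|DG(y,z)|\le Kd. \tag{2}$$
For all $j\ge1$, $p\ge2$, and unit vectors $w,v_1,\dots,v_j$,
$$
\|\langle w,G(\cdot,z^\star)\rangle\|_{\mu,p}\le K_{0,p},\qquad
\Big\|\sup_z\big|\langle w,D^jG(\cdot,z)[v_1,\dots,v_j]\rangle\big|\Big\|_{\mu,p}\le K_{j,p}. \tag{3}
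$$

**Assumption 4 (Target and initial state).** The functional $f:\mathbb R^d\to\mathbb R$ is smooth, with $|D^jf|\le K_j$ for $j\ge1$. The initial state is deterministic, with $|z_0-z^\star|\le K$.

Condition (3) concerns fixed directions only. It holds for sums of a bounded number of terms of the form $\phi(y)\psi(y,\phi_1(y)^\top z,\dots,\phi_l(y)^\top z)$, when $l$ is bounded, the features are uniformly sub-Gaussian, the links $\psi$ have bounded derivatives, and their values at $z^\star$ have bounded moments. Consecutive features may be strongly aligned.

We call $a,K,(K_{j,p}),(K_j)$ the *structural constants*. The threshold $\rho_0\in(0,1]$ depends only on them. The positive constants $c,C$ may also depend on stated orders, such as $m,p,r$, and on the fixed nodes and taper of Section 5. **They never depend on $d$, $\tau$, $\eta$, $\rho$, or $N$.** Throughout, $0<\rho\le\rho_0$ and
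$$\gamma=\eta d\tau\le1.$$
In Section 3, Proposition 3, and all proofs, we translate so that $z^\star=0$ and $f(z^\star)=0$.

## 3 Geometry, Noise, and Observables

In this section a function stands for a family of functions. The family is indexed by all models with the given structural constants, by the step sizes, and by any unit vectors or coordinate indices in its definition. The constants in each definition must be common to the whole family.

### 3.1 The Poisson Equation of the Averaged Flow

Call a scalar or vector function of $z$ *regular* if, for each $j\ge0$, its $j$th derivative is bounded by $C_j\langle z\rangle^{q_j}$.

**Proposition 1 (Flow corrector).** For every regular scalar function $\psi$, there is a smooth function $U$ such that $\rho U$ and $V=D_\rho\nabla U$ are regular and
$$\langle V,\bar G\rangle=\psi(0)-\psi. \tag{4}$$
Moreover, $V(0)=-J^{-\top}\nabla\psi(0)$. The map $\psi\mapsto U$ does not depend on $\eta$.

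The function $U$ can be of size $1/\rho$, but the noise acts on it only through $V$. The proof is in Appendix A.

### 3.2 Moment Bounds

Write $G_k=G(Y_k,z_k)$.

**Proposition 2 (Uniform moments).** For every $p\ge2$, there are $c,C$ such that $\gamma\log d\le c$ implies
$$\sup_k\|z_k\|_p\le C,\qquad \sup_k\|G_k\|_p\le C\sqrt d.$$

The proof is in Appendix B.

### 3.3 Tame Observables

For a scalar function $\varphi(y,z)$ that is continuous in $z$, define the envelope
$$
\mathcal M_q\varphi(y,z)=\sup_{z'}\frac{|\varphi(y,z')|}{(1+\sqrt d\,|z'-z|)^q}.
$$
Call $\varphi$ *controlled* if, for some integer $q\ge0$,
$$\|\mathcal M_q\varphi(\cdot,z)\|_{\mu,p}\le C_p\langle z\rangle^q\qquad\text{for all }z\text{ and all }p\ge2.$$
Call $\varphi$ *tame* if it is smooth in $z$ and, for each $j\ge0$, the functions $D^j\varphi[v_1,\dots,v_j]$ with unit $v_i$ are controlled. Write $[v^j]$ for $j$ copies of the argument $v$.

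**Lemma 1 (Closure).** Let $\varphi$ be tame, let $V$ be a regular vector field, and let $j\ge1$.

1. Sums and products of two tame functions are tame. So are averages of any number of members of a tame family. Regular scalar functions and the function $\varphi(y,0)$ are tame, and $\bar\varphi$ is regular.
2. The function $P\varphi$ is tame. If $\bar\varphi=0$, then $\tau^{-1}\sum_{k\ge0}P^k\varphi$ is tame.
3. The following functions are tame:
$$\langle V,G\rangle,\qquad d^{-j}\langle D^jV[(D_\rho G)^j],G\rangle,\qquad d^{-j}D^j\varphi[(D_\rho G)^j].$$

**Lemma 2 (Evaluation along the trajectory).** If $\varphi$ is controlled and $p\ge2$, there are $c,C$ such that $\gamma\log d\le c$ implies
$$\sup_k\Big\|\sup_{z\in[z_k,z_{k+1}]}|\varphi(Y_k,z)|\Big\|_p\le C.$$

*Proof idea.* While the input mixes, the iterate moves by about $\eta\tau\sqrt d\,\log d=\gamma\log d/\sqrt d$. The envelope changes by only a constant factor over this distance. Both lemmas are proved in Appendix C.

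## 4 Stationary Mean Bias

**Theorem 1 (Dimension-uniform expansion).** Under Assumptions 1–4, there are numbers $b_j(\rho)$, independent of $\eta$, $N$, and $z_0$, with $|b_j(\rho)|\le C_j$ and the following property. For every $m\ge1$, there are $c,C$ such that, if $\gamma\log d\le c$, then for all $N\ge1$,
$$
\Big|\frac1N\sum_{k<N}\mathbb Ef(z_k)-f(z^\star)-\sum_{j=1}^{m-1}\gamma^jb_j(\rho)\Big|\le C\Big(\gamma^m+\frac1{\varepsilon N}\Big). \tag{5}
$$

For a finite input space the joint chain is Feller. By Proposition 2 its time-averaged laws are tight, and $f$ is uniformly integrable under them. Every limit point is then an invariant law satisfying (5) without the term $1/(\varepsilon N)$. For fixed $d$ and $\tau$, the case $m=2$ gives, under our assumptions, the sharper Markov remainder $O(\eta^2)$ left open in [1].

The theorem follows from a pathwise identity. For a function $\varphi(y,z)$, write $\varphi_k=\varphi(Y_k,z_k)$. Call $h$ a *corrector* if $h/\tau$ and $h-Ph$ are tame, and put
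$$\Delta_{k+1}[h]=h(Y_{k+1},z_{k+1})-Ph(Y_k,z_{k+1}).$$
These are martingale differences, since $z_{k+1}$ is determined by $Y_0,\dots,Y_k$.

**Proposition 3 (Decomposition).** Let $\varphi$ be tame and $m\ge1$. There are uniformly bounded numbers $b_0=\bar\varphi(0),b_1,\dots,b_{m-1}$, a tame function $\mathcal A\varphi$, and a corrector $\mathcal H\varphi$ such that, for $\gamma\log d\le c$,
$$
\varphi_k=\sum_{j<m}\gamma^jb_j+\frac{(\mathcal A\varphi)_k-(\mathcal A\varphi)_{k+1}}{\varepsilon}+\Delta_{k+1}[\mathcal H\varphi]+\gamma^mR_k,\qquad \sup_k\|R_k\|_2\le C. \tag{6}
$$
The $b_j$ do not depend on $m$ or $z_0$. If $\varphi$ does not depend on $\eta$, neither do they.

The proof is in Appendix D.

*Proof of Theorem 1.* Apply (6) to $f$, take expectations, and average over $k<N$. Lemma 2 bounds the two endpoints of the telescoping sum. ∎

## 5 Extrapolation in Finite Time

Fix nodes $0<\alpha_1<\dots<\alpha_m\le1$ and weights $w_i=\prod_{l\ne i}\alpha_l/(\alpha_l-\alpha_i)$. Polynomial interpolation at zero gives
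$$
\sum_iw_i=1,\qquad\sum_iw_i\alpha_i^j=0\quad(1\le j<m),\qquad\sum_iw_i\alpha_i^m=(-1)^{m-1}\prod_i\alpha_i. \tag{7}
$$
Let $z^{(i)}$ follow (1) with steps $(\alpha_i\eta,\alpha_i\varepsilon)$. All levels share the initial state, the inputs, and the ratio $\rho$. The weights therefore cancel each coefficient $b_j(\rho)$ as a whole, including the mixed term $\varepsilon^2/\eta$ of [1].

We replace burn-in by a smooth taper. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
L=\min\{\sqrt{N/\varepsilon},\,N/4\},\qquad \omega_k=Z^{-1}\chi(k/L)\,\chi((N-k)/L),
$$
where $Z$ makes the $\omega_k$ sum to one. The estimator is
$$\widehat f_m=\sum_{i=1}^mw_i\sum_{k<N}\omega_kf(z^{(i)}_k). \tag{8}$$
It uses each observation once per level, stores $O(md)$ numbers, and evaluates no derivative of $G$.

Define the effective sample size, the slow time horizon, and the influence function by
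$$
n=\frac N\tau,\qquad T=\varepsilon N,\qquad \iota(y)=-\nabla f(z^\star)^\top J^{-1}G(y,z^\star).
$$
Note that $\gamma=Td/(\rho n)$. Let $Q$ be the long-run covariance of $G(Y_k,z^\star)$. The long-run variance of $\iota(Y_k)$ is
$$\sigma^2=\nabla f(z^\star)^\top J^{-1}QJ^{-\top}\nabla f(z^\star),$$
which is the classical Polyak–Ruppert variance. Appendix E shows that $\sigma^2\le C\tau$.

**Theorem 2 (Linear representation).** Under Assumptions 1–4, for all integers $m,r\ge1$, there are $c,C$ such that $\gamma\log d\le c$ and $T\ge16$ imply
$$
\Big\|\widehat f_m-f(z^\star)-\frac1N\sum_{k<N}\iota(Y_k)\Big\|_2\le C\Big\{\frac{\gamma^{1/2}+T^{-1/4}}{\sqrt n}+\gamma^m+T^{-r}\Big\}. \tag{9}
$$

*Proof idea.* Summation by parts moves the telescoping term of (6) onto the taper. Since $\mathcal Af$ is again tame, this step can be repeated, and each repetition gains a factor $T^{-1/2}$. The leading martingale is the same at all levels. Appendix E gives the complete proof, and also proves the next corollary.

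**Corollary 1 (Inference in nearly linear dimension).** Consider a sequence of models with common structural constants. Suppose that $n\to\infty$ and $d/\rho\le n^\kappa$ for some $\kappa<1$. Fix $0<\delta<1-\kappa$ and take $\varepsilon=n^\delta/N$. Then
$$\|\widehat f_m-f(z^\star)\|_2=O\big(n^{-1/2}+n^{-m(1-\kappa-\delta)}\big). \tag{10}$$
If $\kappa+\delta<1-1/(2m)$, the left side of (9) is $o(n^{-1/2})$. If in addition $\liminf\sigma^2/\tau>0$, then
$$
\frac{\sqrt N\,(\widehat f_m-f(z^\star))}{\sigma}\Rightarrow\mathcal N(0,1),\qquad \frac N{\sigma^2}\,\mathbb E(\widehat f_m-f(z^\star))^2\to1.
$$
Under the same conditions, split the trajectory into a fixed number $B\ge2$ of equal segments and compute (8) afresh on each. The Student interval with $B-1$ degrees of freedom formed from these estimates has asymptotically exact coverage.

The normal limit and the coverage statement also hold from an arbitrary input state. Discarding the first $\tau\lceil\log_2n\rceil$ inputs brings the law of the remaining ones within $1/n$ of stationarity in total variation.

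Theorem 2 also shows the cost of separating the timescales. Suppose $\tau$ is bounded, $d=N^\kappa$, and the base steps satisfy $\varepsilon=\eta^p$ with $p>1$. Taking $\varepsilon=N^{\delta-1}$ with small $\delta$ makes (9) of order $o(N^{-1/2})$ whenever $\kappa<1/p-1/(2m)$.

## 6 Sharpness of the Threshold

The example consists of independent copies of the two-state filter in [1], followed by a radial readout. Let $Y_k\in\{-1,1\}^d$ have independent coordinates. Each is a stationary symmetric two-state chain with one-step correlation $1-1/t$, where $t\ge1$. Fix a smooth, compactly supported function $\psi$ on $[0,\infty)$ such that $0\le\psi(s)\le s^m$ everywhere and $\psi(s)=s^m$ on $[0,1]$. With $d_\theta=1$, set
$$
H=-x+(y_1,\dots,y_{d-1}),\qquad F=-\theta+\psi(|x|^2)+y_d,\qquad f(z)=\theta. \tag{11}
$$
Here $z^\star=0$. We take $\tau=\lceil t\log(2d)\rceil$.

**Theorem 3 (Sharp exponent).** The models (11), started from $(0,0)$ or $(0,1)$, satisfy Assumptions 1–4 with structural constants independent of $d$ and $t$. Suppose that $d\to\infty$ and $d/\rho=n^{\kappa+o(1)}$ with $0<\kappa<1$. Then, for every sequence of steps with $\gamma\le1$,
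$$
\max_{z_0\in\{(0,0),(0,1)\}}\big|\mathbb E\widehat f_m-f(z^\star)\big|\ge n^{-m(1-\kappa)-o(1)}.
$$

The proof is in Appendix F. For $\kappa>1-1/(2m)$, this bias is much larger than $n^{-1/2}$. Together with (10), the theorem shows that the optimally tuned $m$-level estimator then has worst-case error exponent exactly $m(1-\kappa)$. Equalizing update budgets divides $N$ by $m$, which leaves the exponents unchanged.

## 7 Application: Temporal-Difference Learning

Let $(S_k)$ be a stationary Markov reward process with mixing time $\tau_S$, rewards $|R(S_k,S_{k+1})|\le1$, and a fixed discount $\beta\in(0,1)$. Take features $\phi(s)\in\mathbb R^{d/2}$ such that, for all unit $v$ and all $p\ge2$,
$$
|\phi|^2\le K'd,\qquad\|v^\top\phi(S_0)\|_p\le K'_p,\qquad\Sigma:=\mathbb E\,\phi(S_0)\phi(S_0)^\top\succeq a_0I. \tag{12}
$$
Write $\phi=\phi(S_k)$ and $\phi'=\phi(S_{k+1})$. Temporal-difference learning with gradient correction [23] is (1) with $Y_k=(S_k,S_{k+1})$ and
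$$
H=(\mathsf e-\phi^\top x)\phi,\qquad F=\mathsf e\,\phi-\beta\phi'\phi^\top x,\qquad \mathsf e=R+(\beta\phi'-\phi)^\top\theta.
$$

Assumption 1 holds with $\tau=\tau_S+1$. Put $A=\mathbb E\,\phi(\phi-\beta\phi')^\top$ and $b=\mathbb E\,R\phi$. Stationarity and Cauchy–Schwarz give $v^\top Av\ge(1-\beta)v^\top\Sigma v$. The fast Jacobian is $-\Sigma$, and $g(\theta)=A^\top\Sigma^{-1}(b-A\theta)$. Hence Assumption 2 holds with $a=(1-\beta)^2a_0$, and $|\theta^\star|\le(1-\beta)^{-1}a_0^{-1/2}$. Assumption 3 follows from (12) and Hölder's inequality. Assumption 4 holds for $z_0=0$ and $f(z)=v^\top\theta$ with $|v|\le1$.

Take $\rho=\rho_0$. For any $\kappa<1$, Corollary 1 now gives confidence intervals for $v^\top\theta^\star$ with as many as $(N/\tau_S)^\kappa$ features, subject to its variance condition. Any $m>1/(2-2\kappa)$ suffices, and the total work is $O(mNd)$.

**A nonlinear nuisance.** The results also cover two-step estimators with a logistic first stage. Let the input contain features satisfying (12) and a label $\mathsf a\in\{0,1\}$. With $\mathsf s$ the logistic function, set
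$$H=\phi\{\mathsf a-\mathsf s(\phi^\top x)\}-\nabla_x\Psi(|x|),\qquad F=\psi(y,\phi^\top x)-\theta,$$
where $\psi$ is bounded with bounded derivatives. Assume that the population logistic fit lies in a ball of known radius $R_0$. Choose $\Psi$ smooth and convex, zero on $[0,R_0]$, with $\Psi''=1$ beyond $R_0+1$. This penalty does not move the equilibrium, and it gives strong monotonicity for $|x|\ge2R_0+2$. For smaller $x$, unit $v$, and a large constant $M$, (12) gives
$$\mathbb E\,\mathsf s'(\phi^\top x)(v^\top\phi)^2\ge\mathsf s'(M)\big\{a_0-(K_4')^2\,\mathbb P(|\phi^\top x|>M)^{1/2}\big\}\ge\mathsf s'(M)a_0/2.$$

## 8 Conclusion

The bias of nonlinear two-timescale SA expands in the single parameter $\eta d\tau$. With $m$ extrapolation levels, the classical normal limit persists for $d/\rho$ up to the exponent $1-1/(2m)$ in the effective sample size, and in general no further. The lower bound concerns the estimators (8), and we do not settle the boundary case. Iterate-dependent input kernels and tabular features, which violate (3), remain open.

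## References

1. A. Ch. Madhusudanarao and R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.
2. A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
3. M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.
4. J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.
5. D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
6. M. Zeng, Y. Zhang, and X. Shao. Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.
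7. S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. *NeurIPS*, 2024.
8. J. Kwon, L. Dotson, Y. Chen, and Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067.
9. D. R. Lamouri, D. Baudry, and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.
10. W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
11. W. Wu, G. Li, Y. Wei, and A. Rinaldo. Statistical inference for policy evaluation with temporal difference learning. arXiv:2410.16106.
12. Z.-J. Cai, J.-C. Yang, and Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.
13. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
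14. L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
15. V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.
16. V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. Preprint, 2022.
17. W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
18. D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.
19. J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 2010.
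20. R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.
21. J. Peetre. On spaces of Triebel–Lizorkin type. *Ark. Mat.*, 1975.
22. S. Das and J. A. Yorke. Super convergence of ergodic averages for quasiperiodic orbits. *Nonlinearity*, 2018.
23. R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.
24. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## Appendix A: Proof of Proposition 1

By (3), $|D^j\bar G|\le K_{j,2}$ for $j\ge1$. Put $K_*=K_{1,2}$. Strong monotonicity and the implicit function theorem show that $\lambda$ is smooth and $(K_*/a)$-Lipschitz. Let $\Phi_t$ be the flow of $\dot z=D_\rho\bar G(z)$. Differential inequalities for norms hold almost everywhere, and we decrease $\rho_0$ as needed.

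**Step 1: Decay of the flow.** For $\widehat u=x-\lambda(\theta)$, Assumption 2 gives
$$
|\widehat u|'\le-\tfrac a2|\widehat u|+C\rho|\theta|,\qquad|\theta|'\le\rho(-a|\theta|+K_*|\widehat u|).
$$
Hence $\rho|\widehat u|+\frac a{4K_*}|\theta|$ decays at rate at least $c\rho$. This bounds $\theta$, and the first inequality then bounds $\widehat u$. We obtain $|\Phi_tz|\le C|z|e^{-c\rho t}$. With $\delta_t=\min\{1,|\Phi_tz|\}$, it follows that
$$\rho\int_0^\infty\delta_t\,dt\le C(1+\log\langle z\rangle). \tag{A.1}$$

**Step 2: The forced variational equation.** Let $w=(w^x,w^\theta)$ solve
$$\dot w=D_\rho\{D\bar G(\Phi_tz)w+r\}.$$
Put $\Lambda=D\lambda(0)$ and $u=w^x-\Lambda w^\theta$. We have $J(\Lambda v,v)=(0,Sv)$ and $|D\bar G(\Phi_tz)-J|\le C\delta_t$. The fast block of $D\bar G$ is dissipative at every point. Therefore
$$
\begin{aligned}
|u|'&\le-\tfrac a2|u|+C(\delta_t+\rho)|w^\theta|+C|r|,\\
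|w^\theta|'&\le\rho\{-a|w^\theta|+K_*|u|+C\delta_t|w^\theta|+|r|\}.
\end{aligned}
$$
The function $W=\rho|u|+\frac a{4K_*}|w^\theta|$ thus satisfies
$$W'\le-c\rho|w|+C\rho\delta_tW+C\rho|r|.$$
Gronwall's inequality and (A.1) give
$$\sup_tW+\rho\int_0^\infty|w|\le C\langle z\rangle^C\Big(W_0+\rho\int_0^\infty|r|\Big).$$
Here $W_0\le C(\rho|w_0^x|+|w_0^\theta|)$. The inequality for $u$ also gives $\sup|u|\le|u_0|+C\sup|w^\theta|+C\sup|r|$. Consequently,
$$\sup|w|+\rho\int|w|\le C\langle z\rangle^C\Big(|w_0|+\sup|r|+\rho\int|r|\Big), \tag{A.2}$$
$$\int|w|\le C\langle z\rangle^C\Big(|D_\rho^{-1}w_0|+\int|r|\Big). \tag{A.3}$$

**Step 3: Derivatives of the flow.** The function $w=D^j\Phi_t(z)[v_1,\dots,v_j]$ solves the equation of Step 2. For $j=1$, we have $w_0=v_1$ and $r=0$. For $j\ge2$, we have $w_0=0$ and
$$r=\sum_{\pi}D^{|\pi|}\bar G(\Phi_tz)\big[D^{|I|}\Phi_t(z)[v_I]:I\in\pi\big],$$
where $\pi$ ranges over the partitions of $\{1,\dots,j\}$ with at least two blocks.

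For unit $v_i$, induction with (A.2) gives $\sup|w|+\rho\int|w|\le C_j\langle z\rangle^{q_j}$. Now replace $v_1$ by $D_\rho v_1$. In each term of $r$, bound the factor containing $v_1$ in $L^1(dt)$ and the other factors in $L^\infty(dt)$. Induction with (A.3) gives
$$\int_0^\infty\big|D^j\Phi_t(z)[D_\rho v_1,v_2,\dots,v_j]\big|\,dt\le C_j\langle z\rangle^{q_j}.$$

**Step 4: The corrector.** Set $U_s(z)=\int_0^s\{\psi(\Phi_tz)-\psi(0)\}\,dt$. Steps 1 and 3 and the chain rule show that $\rho U_s$ and $D_\rho\nabla U_s$ are regular, uniformly in $s$.

As $s\to\infty$, $U_s$ converges locally uniformly to a function $U$. All its derivatives are locally bounded uniformly in $s$, so they converge too, and $U$ inherits the bounds. Letting $s\to\infty$ in
$$\langle\nabla U_s(z),D_\rho\bar G(z)\rangle=\psi(\Phi_sz)-\psi(z)$$
proves (4). Differentiating (4) at zero gives $J^\top V(0)=-\nabla\psi(0)$. ∎

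## Appendix B: Proof of Proposition 2

Put $\Xi_w(y)=\sup_z|DG(y,z)^\top w|$. Condition (3), the mean value theorem, and Minkowski's inequality over coordinates give
$$
\|\langle w,G(\cdot,z)\rangle\|_{\mu,p}\le C|w|\langle z\rangle,\qquad
\|G(\cdot,z)\|_{\mu,p}\le C\sqrt d\,\langle z\rangle,\qquad
\|\Xi_w\|_{\mu,p}\le C\sqrt d\,|w|. \tag{B.1}
$$
By (2), we also have the pointwise bounds $|G|\le Kd\langle z\rangle$ and $\Xi_w\le Kd|w|$.

For an integer $\nu\ge1$, define the lag $\ell=\nu\tau\lceil\log_2d\rceil$ and put $k'=\max\{k-\ell,0\}$. Let $\mathcal G_k=\sigma(Y_i:i<k)$, so that $z_k$ is $\mathcal G_k$-measurable. Assumption 1 and $Y_0\sim\mu$ imply
$$\|\operatorname{Law}(Y_k\mid\mathcal G_{k'})-\mu\|_{\rm TV}\le d^{-\nu}. \tag{B.2}$$

Restrict $k$ to a finite horizon and put $M=\max_k\|\langle z_k\rangle\|_p$, which is finite by (2). Take $\nu\ge p$ and set
$$\zeta=\eta d\ell+2^{1-\nu}.$$
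The constants below do not depend on $\nu$ or on the horizon. We can make $\zeta$ as small as we wish by choosing $\nu$ large and then $\gamma\log d$ small.

**Step 1: Size of the updates.** By (B.1), (B.2), and the pointwise bound, $\|G(Y_k,z_{k'})\|_p\le C\sqrt d\,M$. By (2),
$$\|G_k\|_p\le C\sqrt d\,M+Kd\,\eta\ell\max_i\|G_i\|_p.$$
When $K\zeta\le1/2$, this yields
$$\|G_k\|_p\le C\sqrt d\,M,\qquad\|z_k-z_{k'}\|_p\le C\zeta M/\sqrt d. \tag{B.3}$$

**Step 2: A dissipative recursion.** Put $\widetilde G=G-\bar G$ and $\xi_k=\widetilde G(Y_k,z_k)$. Suppose that $s_k$ is $\mathcal G_k$-measurable and
$$s_{k+1}=s_k+\eta'(o_k+E\xi_k),\qquad\langle s_k,o_k\rangle\le-a'|s_k|^2+|s_k|r_k.$$
Here $0<\eta'\le\eta$, $a'\in\{1,a\}$, $E$ is a fixed matrix with $|E|\le1$, and $\|s_k\|_p+\|o_k\|_p\le CM$. We claim that
$$\max_k\|s_k\|_p\le|s_0|+\frac1{a'}\max_k\|r_k\|_p+C\zeta^{1/p}M. \tag{B.4}$$

Let $W_k=|s_k|^{p-2}E^\top s_k$ and $p'=p/(p-1)$. Split
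$$
\langle W_k,\xi_k\rangle=\langle W_k-W_{k'},\xi_k\rangle+\langle W_{k'},\widetilde G(Y_k,z_k)-\widetilde G(Y_k,z_{k'})\rangle+\langle W_{k'},\widetilde G(Y_k,z_{k'})\rangle.
$$

- By (B.3), $\|s_k-s_{k'}\|_p\le C\zeta M/\sqrt d$, so $\|W_k-W_{k'}\|_{p'}\le C\zeta M^{p-1}/\sqrt d$. The first term therefore has $L^1$ norm at most $C\zeta M^p$.
- The second term is at most $\{\Xi_{W_{k'}}(Y_k)+K_*|W_{k'}|\}\,|z_k-z_{k'}|$ in absolute value. Conditioning on $\mathcal G_{k'}$ and using (B.1), (B.2), and the pointwise bound shows that the braces have $L^{p'}$ norm at most $C\sqrt d\,M^{p-1}$. By (B.3), this term also has $L^1$ norm at most $C\zeta M^p$.
- By (B.2), the expectation of the third term is at most $Cd^{1-\nu}M^p\le C\zeta M^p$ in absolute value.

The second-order Taylor remainder of $|s|^p$ over one step has expectation at most $C\eta'^2dM^p\le C\eta'\zeta M^p$. Young's inequality gives
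$$p|s_k|^{p-2}\langle s_k,o_k\rangle\le-a'|s_k|^p+a'|r_k/a'|^p.$$
Hence
$$\mathbb E|s_{k+1}|^p\le(1-a'\eta')\,\mathbb E|s_k|^p+a'\eta'\big\{\|r_k/a'\|_p^p+C\zeta M^p\big\}.$$
Since $a'\eta'\le1$ for small $\gamma$, this proves (B.4).

**Step 3: Closing the estimate.** Define a filtered slow variable by $\vartheta_0=\theta_0$ and $\vartheta_{k+1}=\vartheta_k+\eta(\theta_k-\vartheta_k)$. Then $\|\vartheta_k\|_p\le M$. Apply (B.4) to the following three sequences, in order.

| $s_k$ | $\eta'$ | $o_k$ | $a'$ | $r_k$ |
|---|---|---|---|---|
| $\theta_k-\vartheta_k$ | $\eta$ | $-s_k+\rho\bar F(z_k)$ | $1$ | $\rho K_*\lvert z_k\rvert$ |
| $x_k-\lambda(\vartheta_k)$ | $\eta$ | $\bar H(z_k)-\{\lambda(\vartheta_{k+1})-\lambda(\vartheta_k)\}/\eta$ | $a$ | $K_*(1+1/a)\lvert\theta_k-\vartheta_k\rvert$ |
| $\theta_k$ | $\varepsilon$ | $\bar F(z_k)$ | $a$ | $K_*\lvert x_k-\lambda(\theta_k)\rvert$ |

Since $\lambda$ is Lipschitz, the last two forcing terms are bounded by the preceding rows, and the three sequences together bound $z_k$. Thus
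$$M\le C_0+(C_0\rho+C\zeta^{1/p})M,$$
where $C_0$ is structural and does not depend on $p$. Choose $\rho_0\le1/(4C_0)$, and then make $C\zeta^{1/p}\le1/4$. We obtain $M\le2C_0$ for every horizon, and (B.3) completes the proof. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* **Part 1.** The envelope is subadditive and nonincreasing in $q$, and
$$\mathcal M_{q+q'}(\varphi\varphi')\le\mathcal M_q\varphi\,\mathcal M_{q'}\varphi'.$$
By Minkowski's and Hölder's inequalities, sums, averages, and products of controlled functions are controlled. The Leibniz rule extends this to tame functions. Regular functions are tame because $\langle z'\rangle\le\langle z\rangle(1+|z'-z|)$. The remaining claims follow from $|\varphi|\le\mathcal M_q\varphi$, applied to each directional derivative.

**Part 2.** The positive kernel $\Pi_k(y,\cdot)=|P^k(y,\cdot)-\mu|$ has mass at most $2\cdot2^{-\lfloor k/\tau\rfloor}$ and is dominated by $P^k(y,\cdot)+\mu$. Hölder's inequality and the invariance of $\mu$ give, for $p\ge2$ and $\psi\ge0$,
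$$\|\Pi_k\psi\|_{\mu,p}\le2\cdot2^{-\lfloor k/\tau\rfloor/2}\|\psi\|_{\mu,p}. \tag{C.1}$$
Thus $\sum_k\Pi_k$ has norm at most $7\tau$ on $L^p(\mu)$, while $P$ has norm one.

We have $\mathcal M_q(P\varphi)\le P\mathcal M_q\varphi$. If $\bar\varphi=0$, we also have $\mathcal M_q(P^k\varphi)\le\Pi_k\mathcal M_q\varphi$. The same bounds hold for directional derivatives. For almost every $y$, the envelopes supply the domination needed to differentiate under the integrals and the sum. This proves Part 2.

**Part 3.** Let $G'$ denote any $D^lG[v_1,\dots,v_l]$ with $l\ge0$ and unit $v_i$. For unit $w$, the function $\langle w,G'\rangle$ is controlled. For $l\ge1$ this is (3). For $l=0$ it follows from (B.1) and
$$\mathcal M_1\langle w,G\rangle(y,z)\le|\langle w,G(y,z)\rangle|+d^{-1/2}\Xi_w(y).$$
In particular, the coordinates of $G$ are tame. The function $d^{-1/2}|G'|$ is also controlled, since its squared envelope is at most the average of the squared envelopes of the coordinates.

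A directional derivative of $\langle V,G\rangle$ is a sum of boundedly many terms $\langle V',G'\rangle$ with $V'$ regular. Freezing $V'$ at the center $z$ of the envelope gives
$$
|\langle V'(z'),G'(y,z')\rangle|\le|\langle V'(z),G'(y,z')\rangle|+C\langle z\rangle^q(1+\sqrt d\,|z'-z|)^{q+1}\,\frac{|G'(y,z')|}{\sqrt d}.
$$
The first term has a fixed direction of length at most $C\langle z\rangle^q$. The second contains a controlled function. After increasing the envelope exponent, we see that $\langle V',G'\rangle$ is controlled.

A directional derivative of $d^{-j}\langle D^jV[(D_\rho G)^j],G\rangle$ is bounded by a sum of boundedly many terms
$$C\langle z\rangle^qd^{-j}\prod_{i=1}^{j+1}|G'_i|,$$
where each $G_i'$ has the form $G'$. These terms are controlled, because $d^{-j}\le d^{-(j+1)/2}$.

Finally,
$$d^{-j}D^j\varphi[(D_\rho G)^j]=d^{-j}\sum_{i_1,\dots,i_j}\partial_{i_1}\cdots\partial_{i_j}\varphi\,\prod_{l=1}^j(D_\rho G)_{i_l} \tag{C.2}$$
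is an average of products of $j+1$ tame functions. ∎

*Proof of Lemma 2.* Let $q\ge1$ be an exponent for $\varphi$. Use the lag of Appendix B with $\nu=2pq$, and put $X=\mathcal M_q\varphi(Y_k,z_{k'})^{2p}$. The triangle inequality gives
$$\mathcal M_q\varphi(y,z)\le\mathcal M_q\varphi(y,0)(1+\sqrt d\,|z|)^q.$$
Since $Y_k\sim\mu$, Proposition 2 and Cauchy–Schwarz yield $\mathbb EX^2\le Cd^{\nu}$.

Now $X\le\min\{X,d^\nu\}+d^{-\nu}X^2$. Applying (B.2) to the bounded part gives
$$\mathbb EX\le C\,\mathbb E\langle z_{k'}\rangle^{2pq}+1+C\le C.$$
For $z\in[z_k,z_{k+1}]$,
$$|\varphi(Y_k,z)|\le X^{1/(2p)}\Big(1+\eta\sqrt d\sum_{i=k'}^k|G_i|\Big)^q.$$
By Proposition 2, the last factor has $L^{2p}$ norm at most $\{1+C\eta d(\ell+1)\}^q\le C$. Hölder's inequality finishes the proof. ∎

## Appendix D: Proof of Proposition 3

**Step 1: One correction.** For a tame function $\varphi$, apply Proposition 1 to $\bar\varphi$, obtaining $U$ and $V$. Set
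$$e=\varphi-\bar\varphi(0)+\langle V,G\rangle,\qquad h=\sum_{k\ge0}P^ke. \tag{D.1}$$
By (4), $\bar e=0$. Lemma 1 shows that $h$ is a corrector, with $h-Ph=e$.

For $\Theta=U/\eta+h$, we have the exact identity
$$
\Theta_{k+1}-\Theta_k=\frac{U(z_{k+1})-U(z_k)}\eta+\{Ph(Y_k,z_{k+1})-Ph(Y_k,z_k)\}-e_k+\Delta_{k+1}[h].
$$
Expand the first two terms in the increment $\eta D_\rho G_k$. The first-order term of $U/\eta$ is $\langle V,G\rangle_k$, which cancels the same term in $e_k$. For every $i\ge1$, we obtain
$$
\varphi_k=\bar\varphi(0)+\Theta_k-\Theta_{k+1}+\Delta_{k+1}[h]+\sum_{j=1}^{i-1}\gamma^j(\mathcal B_j\varphi)_k+\gamma^iR_k, \tag{D.2}
$$
where
$$
\mathcal B_j\varphi=\frac1{(d\tau)^j}\Big\{\frac{\langle D^jV[(D_\rho G)^j],G\rangle}{(j+1)!}+\frac{D^jPh[(D_\rho G)^j]}{j!}\Big\}.
$$
Since $Ph/\tau$ is tame and $j\ge1$, Lemma 1 shows that $\mathcal B_j\varphi$ is tame.

The remainder $R_k$ has the form of $(\mathcal B_i\varphi)_k$, with $D^iV$ and $D^iPh$ evaluated at points of $[z_k,z_{k+1}]$. Its first part is at most
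$$C(\langle z_k\rangle+\langle z_{k+1}\rangle)^qd^{-i}|G_k|^{i+1},$$
which is bounded in $L^2$ by Proposition 2. Its second part is bounded in $L^2$ by the coordinate expansion (C.2), Lemma 2, and Hölder's inequality.

**Step 2: Iteration.** Define tame functions by
$$\varphi^{(0)}=\varphi,\qquad\varphi^{(j)}=\sum_{l=1}^j\mathcal B_l\varphi^{(j-l)}.$$
Let $U^{(j)}$ and $h^{(j)}$ be the functions of Step 1 for $\varphi^{(j)}$. Apply (D.2) to $\varphi^{(j)}$ with $i=m-j$, multiply by $\gamma^j$, and sum over $j<m$. The terms involving the operators $\mathcal B_l$ add up to $\sum_{j=1}^{m-1}\gamma^j\varphi^{(j)}_k$, which cancels the same sum on the left. This gives (6), with
$$
b_j=\overline{\varphi^{(j)}}(0),\qquad
\mathcal A\varphi=\sum_{j<m}\gamma^j\big(\rho U^{(j)}+\varepsilon h^{(j)}\big),\qquad
\mathcal H\varphi=\sum_{j<m}\gamma^jh^{(j)}. \tag{D.3}
$$
The function $\mathcal A\varphi$ is tame, because $\rho U^{(j)}$ is regular and $\varepsilon\tau\le1$. The operators $\mathcal B_l$ do not involve $\eta$, $m$, or $z_0$. Proposition 2 and Lemma 2 were used finitely many times, so one constant $c$ suffices. ∎

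## Appendix E: Proofs of Theorem 2 and Corollary 1

A corrector has size $\tau$. The next lemma shows that its martingale differences nevertheless have average variance of order $\tau$, rather than $\tau^2$.

**Lemma 3 (Martingale variance).** Let $h$ be a corrector, $e=h-Ph$, and $\gamma\log d\le c$. For every $N\ge1$,
$$
\sum_{k<N}\mathbb E\Delta_{k+1}[h]^2\le C\tau^2+C\tau\sum_{k<N}\big\{\mathbb E(h_k/\tau)^2+\mathbb Ee_k^2+\gamma^2\big\}\le C\tau(\tau+N).
$$

*Proof.* The mean value theorem, (C.2) with $j=1$, and Lemma 2 give
$$Ph(Y_k,z_{k+1})=h_k-e_k+\gamma r_k,\qquad\|r_k\|_2\le C.$$
Therefore
$$
\mathbb E\Delta_{k+1}[h]^2=\mathbb Eh_{k+1}^2-\mathbb E\{Ph(Y_k,z_{k+1})\}^2\le\mathbb Eh_{k+1}^2-\mathbb Eh_k^2+2\,\mathbb E|h_k|(|e_k|+\gamma|r_k|).
$$
Sum over $k$, apply Young's inequality to the last term, and use Lemma 2. ∎

*Proof of Theorem 2.* We first treat the run with steps $(\eta,\varepsilon)$.

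**Step 1: The taper.** Since $T\ge16$ and $\varepsilon\tau\le1$,
$$L=N/\sqrt T,\qquad\varepsilon L=\sqrt T,\qquad L\ge4\tau,\qquad T\le n.$$
Also $N/4\le N-3L\le Z\le N$. Extend $\omega_k$ to all integers by its formula, and let $\nabla\omega_k=\omega_k-\omega_{k-1}$. The sequence $\nabla^i\omega$ is supported in $[1,N+i]$, and it sums to zero if $i\ge1$. Smoothness of $\chi$ gives
$$\varepsilon^{-i}|\nabla^i\omega_k|\le C_iN^{-1}T^{-i/2}. \tag{E.1}$$
For the proof only, continue the recursion beyond time $N$.

**Step 2: Repeated summation by parts.** For any $\varphi$,
$$\sum_k\omega_k(\varphi_k-\varphi_{k+1})=\sum_k\nabla\omega_k\,\varphi_k.$$
Apply (6) successively to $f,\mathcal Af,\dots,\mathcal A^{2r-1}f$. After the first application, the constant terms are multiplied by weights that sum to zero. Hence
$$
\begin{aligned}
\sum_k\omega_kf(z_k)={}&\sum_{j<m}\gamma^jb_j(\rho)+\sum_{i<2r}\varepsilon^{-i}\sum_k\nabla^i\omega_k\big\{\Delta_{k+1}[\mathcal H\mathcal A^if]+\gamma^mR^{(i)}_k\big\}\\
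&+\varepsilon^{-2r}\sum_k\nabla^{2r}\omega_k\,(\mathcal A^{2r}f)_k.
\end{aligned}
$$
By (E.1) and Lemma 2, the last sum has $L^2$ norm $O(T^{-r})$, and the remainders contribute $O(\gamma^m)$. By orthogonality and Lemma 3, the martingales with $i\ge1$ contribute $O(n^{-1/2}T^{-1/2})$.

**Step 3: Freezing the leading martingale.** Let $e$ and $h$ be given by (D.1) for $f$. By (D.3), $\mathcal Hf-h$ is $\gamma$ times a corrector, so it contributes $O(\gamma n^{-1/2})$. Put
$$h^\star(y)=h(y,0),\qquad h^\circ=h-h^\star,\qquad e^\circ=e-e(\cdot,0).$$
Then $h^\circ$ is a corrector with $h^\circ-Ph^\circ=e^\circ$.

The function $\varphi=(h^\circ/\tau)^2+(e^\circ)^2$ is tame and vanishes at $z=0$. Proposition 3 with $m=1$ gives
$$\sum_{k<N}\mathbb E\varphi_k\le C(N\gamma+1/\varepsilon).$$
By Lemma 3 and $\tau\le1/\varepsilon$,
$$
\Big\|\sum_k\omega_k\Delta_{k+1}[h^\circ]\Big\|_2^2\le\frac C{N^2}\Big(\tau^2+\tau N\gamma+\frac\tau\varepsilon\Big)\le\frac Cn\Big(\gamma+\frac1T\Big).
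$$

**Step 4: The influence function.** Proposition 1 gives
$$h^\star-Ph^\star=\langle V(0),G(\cdot,0)\rangle=\iota.$$
Consequently,
$$\sum_{k<N}\Delta_{k+1}[h^\star]=\sum_{k<N}\iota(Y_k)+h^\star(Y_N)-h^\star(Y_0). \tag{E.2}$$
The differences $\Delta_{k+1}[h^\star]$ are stationary. By (E.2), their variance is the long-run variance of $\iota$, so
$$\sigma^2=\mu\{(h^\star)^2-(Ph^\star)^2\}=\mu\{\iota\,(h^\star+Ph^\star)\}\le C\tau.$$
Moreover,
$$\sum_{k<N}(\omega_k-1/N)^2=\sum_k\omega_k^2-\frac1N\le\frac1Z-\frac1N\le\frac{CL}{N^2}.$$
Replacing $\omega_k$ by $1/N$ in the remaining martingale thus costs $O(n^{-1/2}T^{-1/4})$. After division by $N$, the endpoints in (E.2) cost $O(1/n)\le O(n^{-1/2}T^{-1/2})$.

We have shown that
$$\sum_k\omega_kf(z_k)-\sum_{j<m}\gamma^jb_j(\rho)-\frac1N\sum_{k<N}\iota(Y_k)$$
satisfies the bound in (9). At level $i$, the same argument applies with $\alpha_i\gamma$ and $\alpha_i\varepsilon$ in place of $\gamma$ and $\varepsilon$. Keeping the taper fixed changes only the constants. The coefficients $b_j(\rho)$ and the function $\iota$ are the same at every level, so (7) proves (9). ∎

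*Proof of Corollary 1.* Here $T=n^\delta$ and $\gamma\le n^{\kappa+\delta-1}$, so $\gamma\log d\to0$. Choose $r>1/(2\delta)$. By (E.2),
$$\Big\|\frac1N\sum_{k<N}\iota(Y_k)\Big\|_2=\frac\sigma{\sqrt N}+O(1/n).$$
Together with (9), this proves (10), the $o(n^{-1/2})$ bound, and the mean-square limit.

For normality we use the following form of the martingale central limit theorem [24, Corollary 3.1 and the remarks after it]. Suppose that, in a martingale difference array, the summed conditional variances converge in probability to a constant $v$ and the summed fourth moments tend to zero. Then the row sums converge in law to $\mathcal N(0,v)$.

Group the differences $\Delta_{k+1}[h^\star]$ into consecutive blocks of $\tau$ steps, with sums $X_j$. By (E.2), $\|X_j\|_4\le C\tau$, while $\mathbb EX_j^2=\tau\sigma^2\ge c\tau^2$. After normalization by $\sigma\sqrt N$, the fourth moments sum to $O(1/n)$, and incomplete blocks are negligible.

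The conditional variance of $X_j$ is a function of $Y_{(j-1)\tau}$ with $L^2$ norm at most $C\tau^2$. By (C.1), the covariance of two such variables $l$ blocks apart is at most $C\tau^42^{-l/2}$. Their normalized sum therefore converges to one in $L^2$, which proves the normal limit.

The same argument allows a different constant multiplier on each of the $B$ segments. By the Cramér–Wold device and (9), the $B$ standardized estimates converge jointly to independent standard normal variables. Their Student statistic then converges to the $t_{B-1}$ law. ∎

## Appendix F: Proof of Theorem 3

**Step 1: The assumptions.** Put $\varrho=1-1/t$. The distance to stationarity after $k$ steps is at most $\min\{1,d\varrho^k/2\}$, which gives Assumption 1 for the stated $\tau$. We have $\lambda=0$ and $g(\theta)=-\theta$, so $a=1$. The derivatives of $x\mapsto\psi(|x|^2)$ are bounded in multilinear norm independently of $d$. Khintchine's inequality bounds the directional moments of $G(y,0)=y$. The remaining conditions are immediate.

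Set $\Gamma=dt/(\rho N)$. Since $1\le\tau/t\le2\log(2d)$, we have $\Gamma=n^{\kappa-1+o(1)}\to0$. It suffices to prove that the maximal bias divided by $\Gamma^m$ tends to infinity. Passing to subsequences, we may assume that $T$ either tends to infinity or stays bounded. Since $\gamma\le1$ and $d\to\infty$,
$$s:=\eta d(t-\tfrac12)\to0.$$

**Step 2: Moments of the fast variable.** Consider level $i$, with fast step $\eta'=\alpha_i\eta$. Each coordinate of $x_k$ is a combination of past signs with nonnegative weights. Let $v_k$ be its variance. Summing the covariances $\varrho^{|l-l'|}$, as in [1], gives the stationary value
$$
v_\infty=\frac{\eta'}{2-\eta'}\cdot\frac{1+(1-\eta')\varrho}{1-(1-\eta')\varrho}=\eta'(t-\tfrac12)(1+o(1)).
$$
All these covariances are nonnegative, so $v_k\le v_\infty$. Comparison with the stationary filter gives $\sqrt{v_k}\ge\{1-(1-\eta')^k\}\sqrt{v_\infty}$.

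For ordered times $l_1\le\dots\le l_{2j}$, the expected product of the signs in one coordinate is $\varrho^{l_2-l_1}\cdots\varrho^{l_{2j}-l_{2j-1}}$. This is one of the nonnegative terms in Wick's formula for a Gaussian sequence with the same covariance. Hence the even moments of each coordinate of $x_k$ are at most the corresponding Gaussian moments. Independence of the coordinates and Jensen's inequality give
$$\{(d-1)v_k\}^j\le\mathbb E|x_k|^{2j}\le\{(d+2j)v_k\}^j.$$
Also $u^m-u^{m+1}\le\psi(u)\le u^m$ for $u\ge0$. It follows that
$$0\le\mathbb E\psi(|x_k|^2)\le(\alpha_is)^m(1+o(1)) \tag{F.1}$$
uniformly in $k$. The upper bound is an asymptotic equality, uniformly over any range of $k$ on which $\eta k\to\infty$.

The slow mean at level $i$ is
$$
\mathbb E\theta_k=(1-\alpha_i\varepsilon)^k\theta_0+\alpha_i\varepsilon\sum_{l<k}(1-\alpha_i\varepsilon)^{k-1-l}\,\mathbb E\psi(|x_l|^2). \tag{F.2}
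$$

**Step 3: Long horizons.** Suppose $T\to\infty$, and take $\theta_0=0$. Then $\eta L\ge\varepsilon L=\sqrt T\to\infty$. For $k\ge L$, the weights in (F.2) put mass $1-o(1)$ on $l\ge L/2$. By (F.1), $\mathbb E\theta_k=(\alpha_is)^m(1+o(1))$ uniformly for these $k$. For all $k$ we have $0\le\mathbb E\theta_k\le Cs^m$, and the taper puts mass $o(1)$ on $k<L$. By (7),
$$|\mathbb E\widehat f_m|=s^m\Big\{\prod_i\alpha_i+o(1)\Big\}.$$
Since $s\ge T\Gamma/2$, this bias divided by $\Gamma^m$ tends to infinity.

**Step 4: Bounded horizons.** Suppose $T$ is bounded. By (F.2), the means of $\widehat f_m$ for $\theta_0=1$ and $\theta_0=0$ differ by
$$\sum_k\omega_k\sum_iw_i\,p_k(\alpha_i),\qquad p_k(\alpha)=(1-\alpha\varepsilon)^k.$$
Newton's interpolation formula expresses the inner sum through divided differences:
$$\sum_iw_i\,p_k(\alpha_i)=\sum_{j=0}^{m-1}(-1)^j\,p_k[\alpha_1,\dots,\alpha_{j+1}]\;\alpha_1\cdots\alpha_j.$$
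Every term is nonnegative, because $(-1)^jp_k^{(j)}\ge0$ on $[0,1]$. The first term is at least $(1-\varepsilon)^N\ge e^{-2T}$, since $\varepsilon\le1/2$. One of the two biases is therefore at least $e^{-2T}/2$. As $\Gamma\to0$, its ratio to $\Gamma^m$ tends to infinity. ∎
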